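# Optimal KWIK Bounds for Stochastic Object-Oriented MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Object-oriented MDPs (OO-MDPs) describe an action by a short list of conditions and effects. Diuk, Cohen and Littman showed that $k$ deterministic conditions over $n$ terms can be learned from $O(nk)$ observed effects, however long the conditions are, and left the stochastic case open. Later guarantees for that case are exponential in the length of the conditions. We remove this dependence. If the effect distributions are $\Delta$-separated, $\tilde O(nk^3/\Delta^2+k/\epsilon^2)$ observed effects suffice for accuracy $\epsilon$. More generally, with $d+1$ possible effects and up to $r$ conditions sharing a distribution, we determine the optimal bound up to a constant factor, for fixed $r$ and $d\ge3$ and large $n$. When each condition has its own most likely effect, we give a smaller bound that reduces to $O(nk)$ as the noise vanishes.

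## 1. Introduction

A model-based reinforcement-learning agent can explore efficiently if it knows which of its predictions to trust. The KWIK framework (Li et al., 2008) formalizes this requirement: a learner must either predict accurately or answer $\perp$, and it may answer $\perp$ only a bounded number of times. The main theorem of Diuk et al. (2008) gives such a bound for deterministic OO-MDPs. For one action, attribute and effect type, their algorithm *DOORMAX* answers $\perp$ on at most $nk+k+1$ transitions in which an effect occurs. The bound does not involve $M$, the length of the longest condition. It relies on the fact that an observed effect identifies the condition that caused it.

In this paper, we allow effects to be random and to be shared among conditions, so that no observation identifies its cause. Counting samples as Diuk et al. do, we show that the optimal bound is

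$$\Theta\!\left(\frac{n^r\,k^{2-2/d}\,\min(k,M)\,\log n}{\Delta^2}\right)$$

in the parameter range given in Section 6. Here $r=1$ is the stochastic counterpart of their assumption that no effect is listed twice. In that case the dependence on $n$ stays nearly linear, but the dependence on $k$ can become nearly cubic.

The closest earlier guarantees come from Strehl et al. (2007), Diuk et al. (2009) and Walsh et al. (2009). They handle unknown conditions under noise by enumerating sets of $M$ terms, and their bounds grow at least as $n^M$. Those bounds also count transitions with no effect. Ours do so when the conditions cover all inputs (Corollary 2). Marom and Rosman (2018) extend *DOORMAX* to deictic representations, and Mordoch et al. (2024) learn deterministic conditional effects safely, with bounds exponential in $M$. Jewett et al. (2026) allow noisy observations and evaluate sample efficiency empirically. Hallak et al. (2015) use separation assumptions to learn factored structure from off-policy data.

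We borrow several ideas. Our test of whether a sample comes from one condition descends from the consistency test of Strehl et al. (2007). We eliminate clauses as in Valiant (1984), and our counting resembles eluder-dimension arguments (Russo & Van Roy, 2013). Other sources are credited where they are used.

We first define the model and the algorithm, using Taxi as an example. We then prove the upper bounds and the matching lower bound.

## 2. Notation

An *input* is a string $x\in\{0,1\}^n$, $n\ge2$, giving the truth values of the terms in a state. A *literal* is a term or its negation. We identify a conjunction of literals with the set of inputs satisfying it. The family of conjunctions of at most $w$ literals is $\mathcal R_w$, so $|\mathcal R_w|\le(2n+1)^w$.

Distributions are vectors, and an observed outcome is identified with its indicator vector. All distances are Euclidean. We take $\epsilon\le1$ and $\delta\le1/2$.

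## 3. Stochastic Object-oriented Representation

In Taxi (Dietterich, 2000), the action *East* adds 1 to the taxi's $x$ coordinate unless a wall is in the way. On slippery roads it might add either 1 or 2, with odds that depend on the surface and the load. Every condition can then produce the same two effects, and only their frequencies differ.

### 3.1. Transition Dynamics

We fix an action, an attribute and an effect type. The type has $d+1$ effects, where $1\le d\le\infty$.

**Definition 1** *A* model *consists of at most $k$ conjunctions $C_j$, called* conditions, *each with at most $M$ literals. Condition $j$ has a probability $p_j>0$ and a distribution $Q_j$ over effects. On an input in $C_j$, the outcome is drawn from $Q_j$ with probability $p_j$ and is a* failure *otherwise. We call this outcome distribution $P_j$. Inputs satisfying no condition always fail.*

In each round an adversary, who knows the model and the history, chooses an input. The learner returns a distribution or $\perp$, and then sees the outcome. It does not know the $C_j$, $p_j$ or $Q_j$.

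**Definition 2** *A round is* charged *if the learner returns $\perp$ and an effect occurs. A learner has* KWIK bound $B$ *if, for every model and adversary, with probability at least $1-\delta$, all its predictions are within $\epsilon$ of the true outcome distribution and at most $B$ rounds are charged.*

Failures are exempt, as in the theorem of Diuk et al. (2008). Otherwise a single deterministic condition could force exponentially many $\perp$s (Li et al., 2008).

## 4. *PROTO*: Learning Stochastic OO-MDPs

Our algorithm, *PROTO*, groups inputs around prototype distributions. It uses three assumptions.

**Assumption 1** *No string satisfies two conditions.*

**Assumption 2** *For known $1\le r\le n$ and $0<\Delta\le\sqrt2$, any $r+1$ conditions include two with $\|Q_i-Q_j\|\ge\Delta$.*

**Assumption 3** *Failures are recognizable, and effects are invertible: at any state, the effects of a type correspond one-to-one with next values of the attribute.*

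Deterministic models with distinct effects have $r=1$ and $\Delta=\sqrt2$. For $r=k$, Assumption 2 imposes no restriction.

### 4.1. Definitions and Data Structures

A *discriminator* for condition $j$ is a conjunction $D_j\supseteq C_j$ that is disjoint from the other conditions. There is always one with at most $M$ literals, namely $C_j$. There is also one with at most $k-1$ literals: for each other condition, keep one literal of $C_j$ that contradicts it.

*PROTO* is built from *routers*. A router has parameters $(k,w,\rho,\kappa,\Sigma,\delta)$ and records examples $(x,y)$. Put

$$\beta=8\ln\frac{4k(2n+1)^{2w+\rho}}{\delta},\qquad L=\lceil18\beta\Sigma\rceil .$$

- A *pattern* is a conjunction that fixes exactly $\rho$ terms.
- For each pattern $\pi$ and each $R\in\mathcal R_w$, the *bucket* $(\pi,R)$ holds the first $L$ recorded examples with $x\in\pi\cap R$. Its *mean* is the average of their outcomes.
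- A full bucket with mean $\mu$ is *pure* if it passes the following test. Whenever some $R'\in\mathcal R_w$ contains exactly $N\ge L/(2k)$ of its examples, their mean is within $2\sqrt{\beta/N}$ of $\mu$.
- The router keeps a list of *prototypes*, initially empty.

### 4.2. An Example in Taxi

Suppose *East* moves an empty taxi by 1 or 2 with probabilities $(0.5,0.5)$, and the learner sees the same frequencies with a passenger aboard. It cannot yet conclude that the passenger is irrelevant. The loaded taxi might obey two other conditions, with distributions $(0.7,0.3)$ and $(0.3,0.7)$, that were visited equally often.

The purity test exposes this mixture, because a discriminator for either condition selects examples whose mean is far from $(0.5,0.5)$. A pure bucket is therefore evidence that a pattern is compatible with a given distribution. The learner predicts on an input only when it has such evidence for every pattern in that input.

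### 4.3. Learning Algorithm

**Algorithm 1** Router methods

- `route(x)`: Return the first prototype $\nu$ such that every pattern satisfied by $x$ has a pure bucket with mean within $4\kappa$ of $\nu$. If there is none, return $\perp$.
- `record(x,y)`: Add the example to each non-full bucket it belongs to. Examine the newly filled buckets in turn. If one is pure and its mean is more than $2\kappa$ from every prototype, add that mean as a prototype.

Let $w=\min(k,M)$ and $\Gamma=\sum_{i=1}^k i^{-2/d}$. Thus $\Gamma\le k$ always, and $\Gamma\le3k^{1-2/d}$ for $d\ge3$. *PROTO* has one *top* router, and one *lower* router for each prototype of the top router. Their parameters are

$$\text{top: }\Big(k,\ w,\ r,\ \frac{\Delta}{10},\ \frac{144r^2\Gamma}{\Delta^2},\ \frac\delta2\Big),\qquad \text{lower: }\Big(r,\ r-1,\ r-1,\ \frac\epsilon5,\ \frac{25r}{\epsilon^2},\ \frac{\delta}{2k}\Big).$$

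**Algorithm 2** *PROTO*, on input $x$

1. Call the top router's `route(x)`.
2. If it returns $\perp$, return $\perp$. Record the outcome in the top router unless it is a failure.
3. If it returns $\nu$, return the result of `route(x)` in the lower router of $\nu$. If that result is $\perp$, record the outcome in that router, failure or not.

A round takes time $n^{O(w+r)}\,\mathrm{poly}(k,1/\Delta,1/\epsilon,\log(1/\delta))$.

## 5. Analysis

We first analyze one router and deduce the bound for a single effect type. We then treat unknown types, and finally models in which each condition has an intended effect.

We use two maximal inequalities. Ville's inequality says that a nonnegative supermartingale $Z_t$ ever reaches $Z_0/\delta$ with probability at most $\delta$. The second is the Hilbert-space case of Pinelis (1994, Theorem 3.5). For a martingale $S_N$ with $S_0=0$ and increments of norm at most $\sqrt2$,

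$$\Pr\Big[\max_{N\le N_0}\|S_N\|\ge t\Big]\le2e^{-t^2/(4N_0)}.\tag{1}$$

**Lemma 1** *Consider a router with parameters $(k,w,\rho,\kappa,\Sigma,\delta)$ that records only inputs on which it returns $\perp$. Consider also at most $k$ disjoint conditions, with discriminators in $\mathcal R_w$ and distributions $V_j$. Suppose that $\Sigma\ge\kappa^{-2}$ and that, for every distribution $\mu$,*

$$\sum_{j:\ \|V_j-\mu\|\ge\kappa}\|V_j-\mu\|^{-2}\le\Sigma.\tag{2}$$

*With probability at least $1-\delta$, the following hold for as long as each recorded input lies in some $C_j$ and its outcome has conditional distribution $V_j$.*

*(a) There are at most $k$ prototypes.*

*(b) If $x$ is routed to $\nu$, and $J_\nu=\{j:\|V_j-\nu\|<5\kappa\}$ has at most $\rho$ members, then $x\in C_j$ for some $j\in J_\nu$.*

*(c) At most $k2^\rho\binom n\rho L$ examples are recorded.*

**Proof:** Fix a conjunction in $\mathcal R_{2w+\rho}$. Let $S_N$ be the sum, over the first $N$ recorded examples in it, of the outcome minus its conditional mean. Pad the sum with zeros if there are fewer examples.

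Apply (1) with $N_0=L/2^i$ and $t=\sqrt{\beta N_0/2}$, for each of the at most $2k$ integers $0\le i\le\log_2(2k)$. Each application fails with probability at most $2e^{-\beta/8}$. So, with probability at least $1-\delta$, every such conjunction satisfies

$$\|S_N\|\le\sqrt{\beta N}\quad\text{for all } L/(2k)\le N\le L.\tag{3}$$

Assume this event. The examples of a bucket $(\pi,R)$ that lie in $R'$ are the first recorded examples in $\pi\cap R\cap R'$, so (3) applies to them. We obtain two facts.

- *A pure bucket with mean $\mu$ contains an example from a condition with $\|V_j-\mu\|<\kappa$.* Let $N_j$ count its examples from $C_j$. These are exactly its examples in $D_j$. If $N_j\ge L/(2k)$, then purity and (3) give $\|V_j-\mu\|\le3\sqrt{\beta/N_j}$. By (2), such conditions at distance at least $\kappa$ contribute at most $9\beta\Sigma\le L/2$ examples. Conditions with $N_j<L/(2k)$ contribute fewer than $L/2$. Some example remains.
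- *A full bucket $(\pi,D_j)$ is pure, and its mean is within $\kappa$ of $V_j$.* All its examples come from $C_j$. By (3), its mean is within $\sqrt{\beta/L}\le\kappa$ of $V_j$, and each tested mean is within $\sqrt{\beta/N}$ of $V_j$. The triangle inequality gives purity.

By the first fact, each prototype is less than $\kappa$ from some $V_j$. Prototypes are more than $2\kappa$ apart, which proves (a).

For (b), the first fact shows that every pattern satisfied by $x$ intersects a condition in $J_\nu$. Suppose $x$ satisfies none of those conditions. Choose a term on which $x$ violates each one, and add terms until there are $\rho$. The pattern of $x$ on these terms intersects none of them, a contradiction.

For (c), let $x\in C_j$ and suppose all buckets $(\pi,D_j)$ with $x\in\pi$ are full. By the second fact they are pure, and some prototype $\nu$ lies within $3\kappa$ of $V_j$. All their means are within $4\kappa$ of $\nu$, so `route(x)` does not return $\perp$. Hence every recorded example enters a non-full bucket of the form $(\pi,D_j)$. There are at most $k2^\rho\binom n\rho$ such buckets. □

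**Theorem 1** *Under Assumptions 1–3,* PROTO *learns the transition model of a stochastic OO-MDP, for a given action, attribute and effect type, with KWIK bound*

$$B=O\!\left(\frac{n^rk\,\Gamma}{\Delta^2}\Big(\min(k,M)\log n+\log\frac k\delta\Big)+\frac{n^{r-1}k}{\epsilon^2}\log\frac{kn^{r-1}}{\delta}\right).$$

*The constant is absolute. In particular, $B=\tilde O(nk^3/\Delta^2+k/\epsilon^2)$ when $r=1$, for all $M$ and $d$.*

**Proof:** We apply Lemma 1 at both levels.

*Top router.* Regard each round as revealing first whether it fails, and then which effect occurs. Every recorded input lies in some $C_j$, and its outcome has conditional distribution $V_j=Q_j$.

Clearly $\Sigma\ge\kappa^{-2}$. For $d=\infty$, inequality (2) holds because $\Sigma\ge k/\kappa^2$. For finite $d$, let $t_1\le t_2\le\cdots$ be the distances $\|Q_j-\mu\|$ that are at least $\kappa=\Delta/10$. In the $d$-dimensional affine span of the simplex, draw an open ball of radius $\Delta/2$ about each $Q_j$. By Assumption 2, no point lies in more than $r$ of these balls. Comparing volumes gives

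$$i\le r(1+2t_i/\Delta)^d\le r(12t_i/\Delta)^d .$$

Thus $t_i^{-2}\le144r^2i^{-2/d}/\Delta^2$, and summing gives (2).

Since $5\kappa=\Delta/2$, Assumption 2 also gives $|J_\nu|\le r$. So, with probability at least $1-\delta/2$, at most $k$ lower routers are created, and the router of $\nu$ receives only inputs from the conditions in $J_\nu$.

*Lower routers.* Apply Lemma 1 to each of the first $k$ lower routers, conditionally on the history at its creation. Use the conditions in $J_\nu$ and $V_j=P_j$. These have discriminators of at most $r-1$ literals relative to one another, and (2) holds because $\Sigma=r/\kappa^2$. The total failure probability is at most $\delta/2$.

Suppose the router of $\nu$ returns $\nu'$ on $x$, and let $J'=\{j\in J_\nu:\|P_j-\nu'\|<\epsilon\}$.

- If $J'=J_\nu$, then $x$ satisfies a condition in $J'$, because it was routed to $\nu$.
- Otherwise $|J'|\le r-1$, and Lemma 1(b) gives the same conclusion.

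So all predictions are accurate.

Every charged round is recorded by some router. By Lemma 1(c), there are at most

$$k2^r\binom nrL_{\rm top}+kr2^{r-1}\binom n{r-1}L_{\rm lower}$$

of them. Substitute the parameters and use $\binom nr\le n^r/r!$. The factorials absorb all factors that depend only on $r$. □

The next corollary extends the corresponding result of Diuk et al. (2008). Its proof is a version of the elimination method of Li et al. (2008) and Diuk et al. (2009).

**Corollary 1** *Suppose there are $h$ invertible effect types, and the assumptions hold for an unknown one. Then the transition model for the action and attribute can be learned with accuracy $5\epsilon$, confidence $1-2\delta$ and KWIK bound $h(B+1)+O(h\epsilon^{-2}\log(1/\delta))$.*

**Proof:** Run one copy of *PROTO* per type on all rounds, and translate its predictions from effects to next values. Give each copy a score, initially 0. Discard a copy when it has been charged more than $B$ times or its score falls below $-\theta$, where $\theta=\ln(1/\delta)/\epsilon$. Among the remaining copies:

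- If one returns $\perp$, return $\perp$. This gives at most $h(B+1)$ charged rounds.
- If all predictions are within $4\epsilon$ of one another, return any of them.
- Otherwise return $\perp$, and choose predictions $P,P'$ more than $4\epsilon$ apart. On outcome $y$, let $Z=\langle y-\frac{P+P'}2,\frac{P-P'}{\|P-P'\|}\rangle$. Add $Z-\epsilon/2$ to the first copy's score and $-Z-\epsilon/2$ to the second's.

While the correct copy is accurate, its score increments have conditional mean at least $\epsilon/2$ and lie in an interval of length 2. By Hoeffding's lemma, $e^{-\epsilon\cdot\text{score}}$ is then a supermartingale. So, with probability at least $1-2\delta$, this copy stays accurate and is never discarded, which gives accuracy $5\epsilon$.

Each occurrence of the third case lowers the sum of all $h$ scores by $\epsilon$, and no score falls below $-\theta-2$. That case therefore occurs at most $h(\theta+2)/\epsilon$ times. □

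**Corollary 2** *Suppose every input satisfies a condition, and Assumption 2 holds for the $P_j$ in place of the $Q_j$. Then the bound of Theorem 1, with $d+1$ in place of $d$, can be achieved for the total number of $\perp$s. In particular, decision trees of any depth with $k$ pairwise $\Delta$-separated leaf distributions are KWIK-learnable with $\tilde O(nk^3/\Delta^2+k/\epsilon^2)$ $\perp$s in all.*

**Proof:** Treat failure as one more effect. Then every $\perp$ is charged. □

When some inputs satisfy no condition, *PROTO* can be run beside an earlier $n^{O(M)}$ learner, with $\perp$ returned only when both return it. Both guarantees then hold at once.

We now show that the deterministic bound survives, with at most a logarithmic loss, when each condition has its own intended effect. The proof uses weighted majority (Littlestone & Warmuth, 1994), with experts indexed by rounds as in Ben-David et al. (2009). This learner takes exponential time.

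**Theorem 2** *Replace Assumption 2 by the following: there are distinct unknown effects $e_j$ with $Q_j(e_j)\ge1-\eta$, for a known $\eta\le1/3$. There is a learner that, with probability at least $1-\delta$, returns an effect only when it is the $e_j$ of a condition the input satisfies, and is charged*

$$O\!\left(nk+nk\,\frac{\log(nk/\delta)}{\log(1/\eta)}+k\log\frac1\delta\right)$$

*times. For $\eta=0$ it is always correct and is charged $O(nk)$ times.*

**Proof:** We may assume $k\le2^n$. Let $H=\lceil c(nk/\delta)^2\rceil$ for a large constant $c$. Let $b$ be the least positive integer with $H(\eta/(1-\eta))^b\le\delta/3$. The learner updates only on charged rounds. We number these $1,2,\dots$ and analyze the first $H$.

An *expert* is a list of $k$ pairs $(R_i,\tau_i)$, where $R_i$ is a conjunction and $1\le\tau_i\le H$. In charged round $t$, it finds the first $R_i$ containing the input. If there is one and $\tau_i<t$, it votes for the effect seen in charged round $\tau_i$. Otherwise it votes for a dummy effect that never occurs. Weights start at 1 and are multiplied by $\sqrt2$ whenever the vote matches the outcome. The *guess* is the vote with the largest total weight. It is *right* if it is the $e_j$ of the input's condition.

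The learner keeps a counter, initially 0, for each pair $(e,\ell)$ of an effect and a literal. It returns $e$ if the counters $(e,\ell)$ have reached $b$ for all $n$ literals true in the input. If there is no such $e$, it returns $\perp$. In a charged round with guess $e$, it selects the first literal $\ell$ true in the input whose counter $(e,\ell)$ is below $b$. It adds 1 to that counter if $e$ occurs, and subtracts 1 otherwise.

Call $(e,\ell)$ *valid* if $e=e_j$ for some $j$ and $\neg\ell$ is not a literal of $C_j$. Each of the next three steps fails with probability at most $\delta/3$.

- *Predictions are correct.* An invalid counter is selected only on a wrong guess, so it rises with probability at most $\eta$. If $\eta=0$, it never rises. Otherwise $((1-\eta)/\eta)^{\text{counter}}$ is a supermartingale, so the counter reaches $b$ with probability at most $(\eta/(1-\eta))^b$. Take a union bound over the at most $H$ counters used, in order of first use. If only valid counters reach $b$, an input receiving $e_j$ violates no literal of $C_j$.

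- *Few guesses are wrong.* Let $Z_t$ be the total weight divided by the weight of an ideal voter who is always right. The share of a wrongly voting expert is multiplied, in expectation, by at most $\frac23\cdot2^{-1/2}+\frac13\cdot2^{1/2}<0.95$. Other shares do not change. When the guess is wrong, at least half the weight votes wrongly. So $Z_t\,0.98^{-m_t}$ is a supermartingale, where $m_t$ counts wrong guesses, and it starts at $(3^nH)^k$.

  In hindsight, consider an expert whose list begins with the true conditions, with $\tau_j$ the first charged round in which $C_j$ produces $e_j$ (or $H$ if there is none). It misses at most $k$ of the ideal voter's gains, so $Z_t\ge2^{-k/2}$. Ville's inequality now gives
  $$m_t\le m_0:=50\big(k\ln(\sqrt2\cdot3^nH)+\ln(3/\delta)\big).$$

- *Few guesses are right.* A right guess updates a valid counter, by an increment of conditional mean at least $1/3$. Valid counters sum to at most $2nkb$, and wrong guesses subtract at most $m_0$ from this sum. So the increments on right guesses total at most $2nkb+m_0$. Let $T=\lceil6(2nkb+m_0)\rceil$. By the Azuma–Hoeffding inequality, the probability that $T$ such increments occur and total at most $T/6$ is at most $e^{-T/72}\le\delta/3$.

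For large $c$ we have $T+m_0=O(nk\log(H/\delta))<H$, so charged round $H$ is never reached. The number of charged rounds is $O(nkb+k\log H)$. This is the stated bound, since $b=O(1+\log(nk/\delta)/\log(1/\eta))$ and $\log(nk)=O(n)$. When $\eta=0$, none of the three steps can fail, and we take $\delta=1/2$. □

This proof needs the conditions to be exclusive only on inputs that occur, so the case $\eta=0$ recovers the $O(nk)$ theorem of Diuk et al. (2008). To predict $P_j$ as well, attach a lower router with $r=1$ to each returned effect. This adds $O(k\epsilon^{-2}\log(k/\delta))$ to the bound and $\delta/2$ to the failure probability.

## 6. A Matching Lower Bound

The ambiguity in Section 4.2 can be recreated for each condition and pattern, using many hidden conditions at once. This forces the extra factors of $k$ in Theorem 1.

**Theorem 3** *For integers $d\ge2$ and $r\ge1$, there are constants $c,k_0>0$ with the following property. Let $k\ge k_0$, $n\ge k^5$, $M\ge5\log_2k$, $\Delta\le ck^{-1/d}$, $\epsilon<\Delta/2$ and $\delta\le1/5$. Every learner for the models satisfying Assumptions 1–3 has KWIK bound at least*

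$$c\,\frac{n^r\,k^{2-2/d}\,\min(k,M)\,\log n}{\Delta^2}.$$

For $d\ge3$, $\epsilon=\Delta/3$ and $\delta\ge n^{-\min(k,M)}$, this matches Theorem 1 up to a factor depending only on $d$ and $r$. For $d=2$ the gap is $O(\log k)$. Up to constants, the restrictions on $M$ and $\Delta$ are needed for $k$ disjoint, separated conditions to exist at all.

The hidden conditions below resemble the sink function of Chattopadhyay et al. (2019). We compare models by the standard second-moment method (Ingster & Suslina, 2003).

**Proof:** Put $m=d+1$ and $w=\min(k,M)$. All conditions will have $p_j=1$.

*Distributions.* Let $u$ be the uniform distribution on the $m$ effects, and let $\mathbf 1_1,\dots,\mathbf 1_m$ be the point masses. Let $\mathcal G$ consist of the distributions whose first $d$ coordinates are multiples of $1/(d\lceil k^{1/d}\rceil)$ in $[0,1/d)$. It has at least $k$ members, pairwise at least $1/(2dk^{1/d})$ apart.

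Set $\lambda=2d(m+1)k^{1/d}\Delta$, which is at most $1/2$ for small $c$. For $f\in\{u,\mathbf 1_1,\dots,\mathbf 1_m\}$ and $g\in\mathcal G$, define

$$F(f,g)=(1-\lambda)u+\lambda\,\frac{mf+g}{m+1}.$$

We need three properties.

1. Distinct pairs $(f,g)$ give distributions at least $\Delta$ apart. For equal $f$ this follows from the spacing of $\mathcal G$. For $f\ne f'$ it follows from $\|m(f-f')+g-g'\|\ge m\sqrt{2/3}-\sqrt2>1$.
2. Any two of these distributions $U,Q$ satisfy $\sum_yU(y)^2/Q(y)\le1+\chi$, where $\chi=4m\lambda^2\le m$. Indeed, $\|U-Q\|^2\le2\lambda^2$ and $Q(y)\ge1/(2m)$.
3. For any $g,g_1,\dots,g_m\in\mathcal G$, there is a probability vector $\alpha$ with $\sum_a\alpha_aF(\mathbf 1_a,g_a)=F(u,g)$. The continuous map $\alpha\mapsto u+(g-\sum_a\alpha_ag_a)/m$ sends the simplex into itself, and any fixed point has this property.

*Terms.* By Bertrand's postulate, choose a prime $p$ with $w/(8m)\le p\le w/(4m)$. For large $k_0$ we have $p\ge m$. A *vertex* is a pair $(a,\xi)\in\{1,\dots,m\}\times\mathbb Z_p$, and its *color* is $a$. The $p^2$ *lines* are the sets $\{(a,\xi+a\zeta):1\le a\le m\}$ for $\xi,\zeta\in\mathbb Z_p$. A line has one vertex of each color, and two vertices share at most one line.

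Take $G=\lfloor k/(4mp)\rfloor\ge1$ *groups*. A *block* is a pair of a group and a line. The number of blocks, $K=Gp^2$, satisfies $kw/(64m^2)\le K\le k^2$. Let $I=\lfloor n/k^2\rfloor$. We allocate:

- $\lceil\log_2k\rceil$ terms to encode an *address*, and as many to encode a group;
- $\lfloor n/2\rfloor$ *marker* terms;
- for each unordered pair of vertices $v,v'$ and each $1\le i\le I$, a *switch* term $z_{vv',i}$, whose two values are named $v$ and $v'$.

There are at most $n/32$ switches, so $n$ terms suffice. Unused terms are always 0.

*The base model.* For $1\le j\le\lfloor k/2\rfloor$, condition $j$ says that the address is $j$. Its distribution is $Q_j=F(u,g)$, with a different $g$ for each $j$.

For each group $\gamma$ and vertex $v$ of color $a$, we also reserve a distribution $U_{\gamma,v}=F(\mathbf 1_a,g)$, with a different $g$ for each pair $(\gamma,v)$. There are at most $k/4$ such pairs.

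*Alternative models.* A *site* is a pair $(j,S)$ of an address used by the base model and a set of $r$ markers. A *key* $\theta$ assigns an index in $\{1,\dots,I\}$ to each block. Given a site and a key, replace condition $j$ of the base model by the following conditions.

- There are $r$ conditions with distribution $Q_j$. The $i$th says that the address is $j$ and that the $i$th marker of $S$ is the first one equal to 0.
- For each $(\gamma,v)$, there is a condition with distribution $U_{\gamma,v}$. It requires address $j$, all markers of $S$ equal to 1, group $\gamma$, and $z_{vv',i}=v$ for every $v'\ne v$. Here $i=\theta(\gamma,\Lambda)$ if $v$ and $v'$ share a line $\Lambda$, and $i=1$ if they share none.

Two conditions in the same group disagree on a switch. All other pairs disagree on the address, a marker or the group. For large $k_0$, there are at most $k/2+r+k/4\le k$ conditions, each with at most $2\lceil\log_2k\rceil+r+mp\le M$ literals. Property 1 gives Assumption 2. So all these models are admissible.

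*Inputs.* Let $N=\lfloor\ln n/(10\chi)\rfloor$. For large $k_0$, $N\ge\ln n/(20\chi)$. The adversary visits every site $(j,S)$, and there presents $N$ independent random inputs for each block $(\gamma,\Lambda)$.

Such an input has address $j$, group $\gamma$, and exactly the markers in $S$ equal to 1. By property 3, there is a distribution $\alpha$ on the vertices of $\Lambda$ with $\sum_v\alpha_vU_{\gamma,v}=Q_j$. For each input, draw fresh independent vertices $v_1,\dots,v_I$ from $\alpha$, and set each switch $z_{vv',i}$ as follows:

- to $v_i$, if $v_i\in\{v,v'\}$;
- otherwise, to the one of $v,v'$ that lies on $\Lambda$, if exactly one does;
- otherwise, to a fixed default.

Consider the alternative with this site and key $\theta$, and let $v^*=v_{\theta(\gamma,\Lambda)}$. The input satisfies the condition of $(\gamma,v^*)$. The first rule sets its required switches for $v'\in\Lambda$, and the first two rules set them for $v'\notin\Lambda$. The outcome therefore has distribution $U_{\gamma,v^*}$, at least $\Delta$ from $Q_j$.

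An input from any other site has a different address or a 0 in $S$. Its outcome distribution is the same as in the base model.

*Indistinguishability.* Fix a site $(j,S)$. Let $\mathbb P_0$ be the law of all drawn vertices, inputs and outcomes under the base model. Let $\mathbb P_1$ be their law under the alternative for this site with a uniformly random key.

In a round of this site and block $(\gamma,\Lambda)$, the likelihood ratio for index $i$ is $W_i=U_{\gamma,v_i}(y)/Q_j(y)$. Under $\mathbb P_0$, the variables $y,v_1,\dots,v_I$ are independent. The choice of $\alpha$ gives $\mathbb E_0[W_iW_{i'}]=1$ for $i\ne i'$, and property 2 gives $\mathbb E_0[W_i^2]\le1+\chi$.

Rounds are independent under $\mathbb P_0$, and the coordinates of the key are independent. Hence

$$\mathbb E_0\Big[\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2\Big]\le\Big(1+\frac{(1+\chi)^N}{I}\Big)^{K}\le\exp\big(2n^{-1/10}\big),$$

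using $(1+\chi)^N\le n^{1/10}$ and $K/I\le2k^4/n\le2n^{-1/5}$. By Cauchy–Schwarz, the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $1/10$ for large $k_0$. The same bound holds for the learner's answers, which are a randomized function of these data.

*Counting.* Let $E$ be the event that, in some round of this site, the learner predicts a distribution within $\epsilon$ of $Q_j$. In every alternative for the site, such a prediction is an error. So $\mathbb P_1(E)\le\delta$, and $\mathbb P_0(E)\le\delta+1/10$.

Let $B$ be the learner's KWIK bound, and call a run on the base model *successful* if it meets the guarantee of Definition 2. With probability at least $1-2\delta-1/10\ge1/2$, the run is successful and $E$ does not occur. All $KN$ rounds of the site are then charged. Summing over sites,

$$B\ \ge\ \mathbb E_0\big[\text{charged rounds}\cdot\mathbf 1_{\rm successful}\big]\ \ge\ \frac12\Big\lfloor\frac k2\Big\rfloor\binom{\lfloor n/2\rfloor}{r}KN .$$

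Finally, $K=\Omega(kw)$ and $N=\Omega(k^{-2/d}\Delta^{-2}\log n)$, which gives the claim. □

## 7. Conclusions and Future Work

We showed that stochastic OO-MDPs with separated effect distributions can be KWIK-learned from polynomially many observed effects, with no limit on the length of their conditions. The exponent of $n$ is the number of conditions that may share a distribution. The exponent of $k$ depends on the number of effects, because mixtures of hidden conditions can imitate a known one. When each condition has its own intended effect, the deterministic bound holds up to a logarithm.

Several questions remain. The running time of *PROTO* is polynomial only when $r$ and one of $k$ and $M$ are fixed. We have not determined the optimal bound for $d\le2$, for $n<k^5$, or when the $\epsilon$ term of Theorem 1 dominates. It would also be useful to relax Assumption 3 to cover the ambiguous effects studied by Walsh et al. (2009).
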